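# A Cubic Law for Moment Side Information in Robust Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a shifted environment can be learned from a known source model, a few target transitions, and side information such as moments of the target kernel. We ask how many transitions the moments can replace. For robust Markov Decision Processes (MDPs) with total variation uncertainty sets, we determine the minimax suboptimality gap up to logarithmic factors, after a mild burn-in. The rate is tight jointly in the number $n$ of samples per state-action pair, the number $M$ of moments, the source-target distance $d$, the uncertainty radius and the discount factor. In the main regime, $M$ well-chosen moments turn $n$ samples into an effective $M^3(n+M/d)$ samples, and no choice of features does better, even an adaptive one. In particular, without samples, an $\varepsilon$-optimal robust policy takes $\tilde\Theta(\varepsilon^{-1/2})$ expectations under the kernel, however small the positive radius. At radius zero, $O(\log(1/\varepsilon))$ suffice.

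## 1 Introduction

Robust MDPs protect a policy against model error by optimizing its worst-case value over a set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). If the deployment environment is far from the training environment, a set centered at the source kernel must be large, and the policy becomes conservative.

Anonymous (n.d.) proposed to center the set at an estimate of the target kernel instead. The estimate maximizes the likelihood subject to side information, which bounds a distance, a density ratio, or the moments of a feature map. That work proves consistency and computes a Cramér–Rao bound under a known moment. It lists finite-sample guarantees for the learned policy, and other uncertainty sets, as open problems.

Behind these problems lies a quantitative question: *what is a moment worth, in target samples?* For a standard MDP it can be worth a great deal. One Bellman backup is one moment, so value iteration makes the gap exponentially small in $M$. One might expect the same under total variation (TV) robustness, since that problem needs no more samples (Shi et al., 2023) and its Bellman operator contracts at least as fast. We show that the gain is only polynomial, and we identify it.

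**Summary of Contributions:**

1. **We give a learner that gains a factor $M^3$ in sample size.** It uses randomly hashed features of the current value estimate to evaluate all robust backups at once (Theorem 3). The number of states enters only logarithmically.

2. **We prove a matching lower bound.** It holds for exact moments of arbitrary, adaptively chosen features, even when the optimal robust value function is known (Theorem 4).

3. **We separate robust from standard planning exponentially.** The number of expectations needed grows as $\varepsilon^{-1/2}$ rather than $\log(1/\varepsilon)$. We also find its dependence on the horizon and the radius (Corollary 5).

4. **We extend the cubic gain to Wasserstein sets** with any bounded ground cost (Corollary 6).

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 states the results. Appendices A, B and C contain the notation, the proofs and the algorithm.

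## 2 Related Work

**Robust RL.** Without side information, the minimax sample complexity of TV-robust MDPs is known (Shi et al., 2023; see also Clavier et al., 2023). In the notation below it is $\tilde\Theta(H^2B/\varepsilon^2)$ per state-action pair for small $\varepsilon$. Our main regime has the same rate, with $M^3(n+M/d)$ in place of $n$.

**Transfer with Side Information.** Awad et al. (2026) study the constrained estimator above and obtain a gap of order $H^2\sqrt{d_0/n}$ when the unknown part of each transition law has $d_0$ parameters. Feng et al. (2019) and Lyu et al. (2025) study how an approximate model affects the sample complexity of standard MDPs. These results do not give a rate in the number of moments.

**Planning from Expectations.** Rakhsha et al. (2022; 2024) correct an approximate model using target expectations of chosen features, which is our access model. Jin et al. (2025) trade such queries against samples. These works treat standard MDPs, where convergence is geometric. We borrow operator splitting from Rakhsha et al. and the reduction to a smaller discount factor from Jin et al.

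**Sketching and Query Complexity.** Hashing dyadic intervals is a standard streaming technique (Charikar et al., 2002; Cormode & Muthukrishnan, 2005). Using many known moments as control variates is studied by Portier & Segers (2019). Our lower bound uses Gaussian conditioning, as in matrix-vector lower bounds (Simchowitz et al., 2018), and resembles the recovery of prescribed matrix entries (Amsel et al., 2024). Its counting step is the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011).

## 3 Preliminaries and Problem Formulation

**Robust MDP.** The state and action spaces $\mathcal S,\mathcal A$ are finite, rewards lie in $[0,1]$, and $\gamma,R\in(0,1)$. Write $pv=\sum_s p(s)v(s)$, $\|v\|=\max|v|$, $\mathrm{sp}(v)=\max v-\min v$ and $\|p-q\|_{TV}=\frac12\|p-q\|_1$. For the target kernel $P$, let

$$\sigma_p(v)=\min_{q\in\Delta(\mathcal S):\,\|q-p\|_{TV}\le R}qv,\qquad (Tv)(s)=\max_a\{r(s,a)+\gamma\sigma_{P^{s,a}}(v)\}.$$

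The operator $T^\pi$ averages over a stationary policy $\pi$ instead of maximizing. The robust values $V^*$ and $V^\pi$ are the fixed points of $T$ and $T^\pi$. The *gap* of $\pi$ is $\|V^*-V^\pi\|$. Set

$$H=\frac1{1-\gamma},\qquad B=\frac1{1-\gamma(1-R)},\qquad\text{so that}\quad 1\le B\le\min\{H,1/R\}\le 2B.$$

The minimizing $q$ takes the mass $R$ with the highest values and moves it to a minimizer of $v$. Hence

$$\sigma_p(v)=R\min v+\min\{\tilde qv:\ 0\le\tilde q\le p,\ \tilde q\mathbf 1=1-R\}=pv-\psi_p(v),\tag{1}$$

where, by the formula of Rockafellar & Uryasev (2000),

$$\psi_p(v)=\min_{\alpha\ge0}\{R\alpha+p(v-\min v-\alpha)_+\}.\tag{2}$$

We write $\psi(v)$ for the table of values $\psi_{P^{s,a}}(v)$. The definition of $\sigma_p$ and (1) give

$$|\psi_p(v)-\psi_p(v')|\le R\,\mathrm{sp}(v-v'),\qquad \mathrm{sp}(Tv-Tv')\le(1-1/B)\,\mathrm{sp}(v-v').\tag{3}$$

In particular, $0\le\psi_p(v)\le R\,\mathrm{sp}(v)$ and $\mathrm{sp}(V^*)\le B$.

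**Environment Shift.** The learner knows $r,\gamma,R$, a source kernel $P_{\rm s}$, and a number $d\in(0,1]$ such that $\|P^{s,a}-P_{\rm s}^{s,a}\|_{TV}\le d$ for all $(s,a)$. Taking $d=1$ means that the source is uninformative.

**Problem Formulation.** The learner receives $n$ independent next states from each $P^{s,a}$. It may also request $M$ *moments*. A request names a feature $\phi:\mathcal S\to\mathbb R$ and returns $P^{s,a}\phi$ for all $(s,a)$. Each feature may be random and may depend on everything seen so far. The learner then outputs a stationary policy.

**Remark 1.** As in Anonymous (n.d.), all pairs share one feature map, and as in their Cramér–Rao analysis, the moments are exact. Letting the learner choose the features measures the most that $M$ moments can be worth. Our lower bound therefore also covers fixed feature maps, while our upper bound uses the choice. Sharing matters: with a separate feature for each pair, (2) could be evaluated by bisection.

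## 4 Main Approach: Trading Moments for Samples

### 4.1 Motivation

By (2), each pair needs the expectation of a hinge function placed at its own quantile. Shared features cannot put a knot at every quantile. Suppose $M$ knots cut a distribution into cells of width and mass about $1/M$. Then only the cell containing the quantile has to be estimated from samples. Its contribution has variance of order $M^{-2}\cdot M^{-1}$, which is the cubic gain.

Two obstacles remain. No single set of knots suits all pairs, and repeating an expensive backup at every step of value iteration would lose a factor of the horizon.

The resulting rate, for $n\ge0$ and $M\ge1$, is

$$\mathcal E(n,M)=H\min\left\{\sqrt{\frac{B\nu}{M^3}},\ \frac{B\nu'}{M}\right\},\quad \nu=\min\left\{R,\frac dM,\frac1n\right\},\quad \nu'=\min\left\{R,\frac dM,\sqrt{\frac Rn}\right\},\tag{4}$$

where $1/0=\infty$. The first term is the smaller one whenever $RBM\ge1$ and $dB\ge1$.

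Throughout, $c$ and $C$ denote positive universal constants, and $\Lambda=\log\frac{e|\mathcal S||\mathcal A|H(n+M)}{Rd\delta}$ for a confidence parameter $\delta\in(0,1)$. "With high probability" means with failure probability at most $e^{-C'\Lambda}$, for any prescribed constant $C'$.

### 4.2 Estimating All Robust Backups from Shared Moments

Hashing removes the first obstacle. The same features adapt to the location and spread of every transition law.

**Lemma 1.** *Fix $y:\mathcal S\to[0,Y)$. From $C\Lambda^2M$ moments and $C\Lambda n$ fresh samples per pair, one can estimate $\min_{\alpha\ge0}\{R\alpha+P^{s,a}(y-\alpha)_+\}$ for all $(s,a)$. With high probability, all errors obey whichever of the following bounds the learner selects:*

$$\text{(i)}\quad C\Lambda\Big(\sqrt{\mathrm{Var}_{P^{s,a}}(y)}+Y/H\Big)\sqrt{\nu/M^3},\qquad\qquad\text{(ii)}\quad CY\nu'/M.$$

### 4.3 Learning a Robust Policy

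The penalty $\psi$ is only $R$-Lipschitz. It can therefore be frozen while we solve a standard MDP of horizon about $B$. This reduces the number of robust backups to $O(\Lambda^2)$ and removes the second obstacle. The standard MDPs are handled by an auxiliary lemma.

**Lemma 2.** *Consider a standard MDP with kernel $P$, known rewards of size $O(B)$, and discount $\beta$ with $h=1/(1-\beta)\le2B$. Let $\varepsilon_0\ge e^{-O(\Lambda)}$. One can find a function $w$ and a policy $\pi$ such that the optimal value and the value of $\pi$ are both within $\varepsilon_0$ of $w$, using either*

*a) $O((1+dB)\Lambda^2)$ moments and no samples, or*

*b) $O(\Lambda)$ moments and $O(B\Lambda^2)$ samples per pair, with high probability.*

**Theorem 3.** *Suppose $n+M/d\ge B$. Algorithm 1 uses at most $C\Lambda^4M$ moments and $C\Lambda^4n$ samples per pair. With probability at least $1-\delta$, its gap is at most $C\Lambda\,\mathcal E(n,M)$.*

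For the radius $R=0.1$ used in the experiments of Anonymous (n.d.), the hypothesis holds as soon as $n+M/d\ge10$.

### 4.4 The Limit of Moment Side Information

**Theorem 4.** *Let $\gamma\ge\frac12$, $R\le\frac14$, $d\in(0,1]$, $n\ge0$, $M\ge1$, and $\Lambda_0=\log(eH(n+M))$. There is a source MDP with two actions and $O(\sqrt B\,M\log 2M)$ states with the following property. For every learner using $n$ samples per pair and $M$ moments, some target within distance $d$ of the source forces a gap of at least*

$$c\,\mathcal E(n,M)/\Lambda_0^3$$

*with probability at least $1/4$. This holds even if the learner knows $V^*$ and knows that all target-to-source density ratios lie in $[3/4,5/4]$.*

Together, Theorems 3 and 4 identify (4) as the minimax gap. Below, $\tilde\Theta$ allows logarithmic factors in $n$, $M$ and the gap.

**Corollary 5.** *Let $\gamma\ge\frac12$ and $R\le\frac14$.*

*a) If $d\ge R\ge1-\gamma$ and $n+M/d\ge1/R$, the minimax gap is*

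$$\tilde\Theta\left(\frac{1}{(1-\gamma)\sqrt{R\,M^3\,(n+M/d)}}\right).$$

*b) If $n=0$, $d=1$ and $\varepsilon\le H\sqrt B R^2$, the number of moments needed for gap $\varepsilon$ is $\tilde\Theta(H^{1/2}B^{1/4}\varepsilon^{-1/2})$.*

Part a) is the setting of a shift larger than the uncertainty radius. Part b) says that the moment complexity is the fourth root of the sample complexity. For $R\le1-\gamma$ it equals $\tilde\Theta(H^{3/4}\varepsilon^{-1/2})$. Thus a smaller radius postpones the polynomial regime to smaller $\varepsilon$ but does not lower its cost.

**Corollary 6.** *Replace the TV ball by the Wasserstein ball of radius $R$ for any cost $\rho:\mathcal S^2\to[0,1]$ with $\rho(s,s)=0$. Then $CH\Lambda^3M$ moments and $CH\Lambda^2n$ samples per pair give, with probability at least $1-\delta$, a gap of at most*

$$\frac{C\Lambda H^3}{R\sqrt{M^3(n+M/d)}}.$$

The cost $\rho(s,s')=\mathbf 1\{s\ne s'\}$ gives the TV ball, so the dependence on $n$ and $M$ is optimal in general.

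## 5 Conclusion and Future Work

We determined how much moment side information can reduce the data needed for TV-robust policy adaptation. The gain is cubic in the number of moments in the main regime, whereas it is exponential without robustness.

Several cases remain outside our results. For $n+M/d<B$ we prove only the lower bound. We have not optimized the logarithmic factors, or the dependence on $H$ and $R$ in Corollary 6. The corresponding rates for inexact moments and for chi-square uncertainty sets are not addressed.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

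Anonymous. Robust policy adaptation in Markov decision processes under environmental shift. Manuscript under review, n.d.

A. S. Awad, S. Ahmed, Y. Wang, and G. K. Atia. Robust transfer learning with side information. arXiv:2603.07921, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

P. Clavier, E. Le Pennec, and M. Geist. Towards minimax optimality of model-based robust reinforcement learning. arXiv:2302.05372, 2023.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55, 2005.

F. Feng, W. Yin, and L. F. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.

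G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

L. Lyu, J. Jiang, and W. C. Cheung. Efficiently solving discounted MDPs with predictions on transition matrices. arXiv:2502.15345, 2025.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53, 2005.

F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56, 2019.

A. Rakhsha, A. Wang, M. Ghavamzadeh, and A. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.

A. Rakhsha, M. Kemertas, M. Ghavamzadeh, and A. Farahmand. Maximum entropy model correction in reinforcement learning. *ICLR*, 2024.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

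L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A Notations

| Notation | Description |
|---|---|
| $P,\ P_{\rm s},\ d$ | Target kernel, source kernel, bound on their TV distance |
| $n,\ M$ | Samples per pair, number of moments |
| $H,\ B$ | $1/(1-\gamma)$ and $1/(1-\gamma(1-R))$ |
| $\sigma_p,\ \psi_p$ | Worst-case expectation and robustness penalty |
| $\mathcal E,\ \nu,\ \nu'$ | The rate and its two scales, defined in (4) |

## B Proofs

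### B.1 Proof of Lemma 1

The features will not depend on $(s,a)$. Fix a pair, and write $p=P^{s,a}$, $p_{\rm s}=P_{\rm s}^{s,a}$ and $F(\alpha)=R\alpha+p(y-\alpha)_+$. Minima of $F$ are over $\alpha\ge0$.

**Dyadic expansion.** Let $\ell=O(\Lambda)$ be the least integer with $2^{-\ell}\le\nu/(HM^2)$. For each dyadic subinterval $I$ of $[0,Y)$ with left end $l_I$ and length $|I|\ge Y2^{-\ell}$, put

$$f_{I,0}=\mathbf 1\{y\in I\},\qquad f_{I,1}=\frac{y-l_I}{|I|}\,f_{I,0}.$$

Call the multiples of $Y2^{-\ell}$ in $[0,Y]$ grid points. For a grid point $\alpha$, the set $[\alpha,Y)$ is a disjoint union of dyadic intervals whose lengths strictly increase from left to right. Each of them satisfies $l_I-\alpha\le|I|$, and

$$F(\alpha)=R\alpha+\sum_I\big[(l_I-\alpha)\,pf_{I,0}+|I|\,pf_{I,1}\big].\tag{5}$$

Let $\bar F$ be (5) with each coefficient $pf$ replaced by $\min\{pf,R\}$. We claim that

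$$\min F\le\min_{\rm grid}\bar F\le\min F+Y2^{-\ell}.\tag{6}$$

The upper bound holds because $\bar F\le F$ and $F$ has slope at most $R$. For the lower bound, suppose some coefficient in (5) is clipped. Let $I=[l,l')$ be the rightmost interval with $pf_{I,0}>R$. Dropping the intervals to its left gives

$$\bar F(\alpha)\ge Rl+\min\{p[(y-l)f_{I,0}],\,R|I|\}+p[(y-l)\mathbf 1\{y\ge l'\}]\ge\min\{F(l),F(l')\}.$$

This proves (6). Our estimate is the grid minimum of $\bar F$ with estimated coefficients. If coefficients of length $w$ have error at most $e_w$, the total error is at most

$$Y2^{-\ell}+\sum_w2w\,e_w.\tag{7}$$

**Hashing.** For each length $w$ and type $i\in\{0,1\}$, assign the intervals of length $w$ independently and uniformly to $100M$ buckets. For each bucket, request the moment of the sum of its functions $f_{I,i}$.

Fix $I$, and let $z\in[0,1]^{\mathcal S}$ be the sum of the other functions in its bucket. Estimate $pz$ by its empirical mean over $n$ samples, or by zero if $n=0$. Project this estimate onto $[p_{\rm s}z-d/M,\ p_{\rm s}z+d/M]$. Subtracting the result from the bucket's moment gives an estimate of $pf_{I,i}$.

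Call an interval *central* if it meets $[py-Mw,\ py+Mw]$. There are at most $4M$ central intervals. Denote the total mass of the others by $M\mu_w$. By Chebyshev's inequality,

$$\mu_w\le\frac{\mathrm{Var}_p(y)}{M^3w^2},\qquad\text{and}\qquad\mu_w=0\ \text{ if }w\ge Y/M.\tag{8}$$

By Markov's inequality, the following events fail with probabilities at most $0.04$, $0.01$, $0.02$ and $0.1$, respectively:

- No central interval contributes to $z$.
- The other intervals contribute at most $\mu_w$ to $pz$.
- $|pz-p_{\rm s}z|\le d/M$.
- The unprojected estimate of $pz$ has error at most $10\min\{2pz,\sqrt{pz/n}\}$.

On their intersection, the error is at most $20\min\{d/M,\mu_w,\sqrt{\mu_w/n}\}$. Repeat $O(\Lambda)$ times with fresh hashes and samples, take medians, and clip to $[0,R]$. A union bound shows that, with high probability, for all pairs and intervals,

$$e_w\le20\min\{R,\ d/M,\ \mu_w,\ \sqrt{\mu_w/n}\}\le20\sqrt{\mu_w\nu}.\tag{9}$$

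**Summing the errors.** By (8) and (9), $we_w\le20\sqrt{\mathrm{Var}_p(y)\,\nu/M^3}$ for each of the $\ell+1$ lengths. Substituting in (7) proves (i).

Also, $e_w=0$ for $w\ge Y/M$, and the smaller lengths sum to at most $2Y/M$. Since $\nu\le\nu'$, this proves (ii) when $\nu'=\min\{R,d/M\}$.

Otherwise $\nu'=\sqrt{R/n}$. For $w<Y/M$, estimate each coefficient $x=pf$ instead by a median $\hat x$ of plain empirical means. Then $|\hat x-x|\le3\sqrt{x/n}$ with high probability. If $x\le2R$, this error is $O(\nu')$. If $x>2R$, then $\hat x\ge x/2-9/(2n)$, so the error after clipping is at most $\min\{R,9/(2n)\}\le3\nu'$. This proves (ii). ∎

### B.2 Proof of Lemma 2

Let $\varrho$, $\mathcal T$ and $v^*$ be the reward, Bellman operator and optimal value of the standard MDP.

**Part a).** Put $\zeta=1/(4d)$. Map $v$ to the solution $w$ of $(1+\zeta)w=v+\zeta\mathcal Tw$. This map fixes $v^*$ and contracts by the factor $1/(1+\zeta/h)$. Hence $O((1+dh)\Lambda)$ applications, each accurate to a sufficiently small $e^{-O(\Lambda)}$, find $v^*$ to within $\varepsilon_0/(4h)$.

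To apply the map, request $Pw'$ for a current guess $w'$. Then solve the equation with $Pw$ replaced by $P_{\rm s}w+(P-P_{\rm s})w'$, which needs no further information. The update $w'\mapsto w$ contracts by $2d\zeta=1/2$, so $O(\Lambda)$ updates suffice. One last moment gives the greedy policy, which loses at most $\varepsilon_0/2$.

**Part b).** We halve the error repeatedly, in the spirit of Sidford et al. (2018). We maintain $v$ with $\kappa:=v-\varrho-\beta Pv\ge0$ at every pair, together with a known bound on $\|v-v^*\|$. Initially $v=h\|\varrho\|$.

One moment reveals $\kappa$. Rescale so that the known bound is 1. Then $J^\pi=v-v^\pi$ is the discounted sum of the costs $\kappa$ under $\pi$, and $J^*=v-v^*\in[0,1]^{\mathcal S}$.

Let $\hat p$ be the empirical law of $Ch\Lambda$ fresh samples from $p=P^{s,a}$. With $\lambda=1/16$, define

$$L^{s,a}(J)=\hat pJ-\lambda\mathrm{Var}_{\hat p}(J)-\lambda/h,\qquad J\in[0,1]^{\mathcal S}.$$

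The partial derivatives of $L^{s,a}$ are nonnegative and sum to one. So the map $J\mapsto\min_a\{\kappa+\beta L(J)\}$, clipped to $[0,1]$, is a contraction. Let $\hat J$ be its fixed point.

For fixed $J$, apply Bernstein's inequality to $J$ and to $(J-pJ)^2$, whose variance is at most $\mathrm{Var}_p(J)$. With high probability,

$$\big|(\hat p-p)J-\lambda(\mathrm{Var}_{\hat p}(J)-\mathrm{Var}_p(J))\big|\le\lambda\mathrm{Var}_p(J)+\lambda/(2h).$$

We transfer this to $\hat J$ by the absorbing-state argument of Agarwal et al. (2020). Let $J^{s,t}$ be the fixed point obtained when coordinate $s$ is held at $t\in[0,1]$. It is independent of the samples at $s$, it is 1-Lipschitz in $t$, and $J^{s,\hat J(s)}=\hat J$. A union bound over a grid of mesh $c/h$ gives, at every pair,

$$p\hat J-2\lambda\mathrm{Var}_p(\hat J)-2\lambda/h\le L^{s,a}(\hat J)\le p\hat J.\tag{10}$$

The upper bound gives $\hat J\le\kappa+\beta P\hat J$ for every action. Thus $v-\hat J$ again has nonnegative costs, $\hat J\le J^*$, and the clipping at 1 is inactive.

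Let $\pi$ attain the minimum at $\hat J$, and put $G=(I-\beta P^\pi)^{-1}$. Along $\pi$,

$$\beta\,\mathrm{Var}(\hat J)\le\beta P^\pi\hat J^2-(\beta P^\pi\hat J)^2\le\beta P^\pi\hat J^2-\hat J^2+2\kappa.$$

Applying $G$ gives $G(\beta\,\mathrm{Var}(\hat J))\le2J^\pi$. The lower bound in (10) now yields

$$J^\pi-\hat J=G(\kappa+\beta P^\pi\hat J-\hat J)\le4\lambda J^\pi+2\lambda.$$

Hence $J^\pi-\hat J\le\hat J/3+1/6\le1/2$. Both $v^*$ and $v^\pi$ are therefore within $1/2$ of $v-\hat J$. Repeating $O(\Lambda)$ times proves the claim. ∎

### B.3 Proof of Theorem 3

Put $\eta=B/4$ and $\beta=\eta\gamma/(1+\eta)$, so that $B/5\le1/(1-\beta)\le2B$. For a function $u$ and a table $g$, let $\mathsf S(u,g)$ be the solution $w$ of

$$(1+\eta)w=u+\eta\max_a\{r-\gamma g+\gamma Pw\}.\tag{11}$$

Let $\mathsf S^\pi(u,g)$ be the solution when $\pi$ chooses the action. These are values in a standard MDP with discount $\beta$, and

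$$\mathsf S^\pi(u,g)-\mathsf S^\pi(u,g')=\beta(I-\beta P^\pi)^{-1}(g'-g)^\pi,\qquad \frac\beta{1-\beta}\le\eta.\tag{12}$$

Set $\Delta=C\Lambda B\,\mathcal E(n,M)/H$ and $\varepsilon_0=\min\{1,\Delta\}$. Algorithm 1 calls each lemma $O(\Lambda^2)$ times, always with fresh samples. It uses Lemma 2a) if $M/d\ge B/2$. Otherwise $n\ge B/2$, and it uses Lemma 2b). This gives the stated budget. With probability at least $1-\delta$ all calls succeed, which we now assume.

**Size and drift of the iterates.** Every inner iterate $w$ satisfies

$$\|w\|\le3B,\qquad P^{s,a}w-w(s)\le15\quad\text{for all }(s,a).\tag{13}$$

This is clear for $w=0$. If it holds for $w$, the next table satisfies $0\le g\le R\,\mathrm{sp}(w)\le6$. Since $0\le u\le B$, the function $x=\mathsf S(u,g)$ lies between $-6\eta$ and $B+\eta$. Equation (11) gives $\gamma Px-x\le(x-u)/\eta+6\le11$, so $Px-x\le13$. A solver error of at most 1 preserves (13).

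**Effect of the backup errors.** We use a total-variance argument (Azar et al., 2013), which by (13) applies to every policy. Let $z=3B-w\in[0,6B]^{\mathcal S}$. Since $Pz\ge z-15$, we have $\mathrm{Var}_P(w)\le Pz^2-z^2+180B$. Also $(I-\beta P^\pi)^{-1}(P^\pi z^2-z^2)\le\|z^2\|$. Therefore

$$(1-\beta)(I-\beta P^\pi)^{-1}\mathrm{Var}_{P^\pi}(w)\le36(1-\beta)B^2+180B\le360B.$$

Apply Lemma 1 with $y=w-\min w$ and $Y=7B$, selecting (i) or (ii) according to the smaller term in (4). By (12) and Jensen's inequality,

$$\|\mathsf S^\pi(u,g)-\mathsf S^\pi(u,\psi(w))\|\le\Delta\quad\text{for every }\pi.\tag{14}$$

Taking the maximum over $\pi$ gives the same bound for $\mathsf S$.

**Inner loop.** By (3) and (12), the map $w\mapsto\mathsf S(u,\psi(w))$ contracts by $2R\eta\le1/2$. Its fixed point $\bar w$ satisfies $(1+\eta)\bar w=u+\eta T\bar w$ and $\|\bar w\|\le2B$. Each inner step applies this map with error at most $2\Delta$. After $O(\Lambda)$ steps, the last two iterates are within $5\Delta$ of $\bar w$.

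**Outer loop.** Subtract the identity $(1+\eta)V^*=V^*+\eta TV^*$ from the equation for $\bar w$. By (3), $\mathrm{sp}(\bar w-V^*)\le\frac45\,\mathrm{sp}(u-V^*)$.

Replacing $w$ by $\min\{w-\min w,B\}$ does not increase its span distance to $V^*$. Indeed, $(w-\min w)-(V^*-\min V^*)$ takes a nonpositive value, and clipping only moves positive values toward zero, because $\mathrm{sp}(V^*)\le B$. After $O(\Lambda)$ outer steps, $\mathrm{sp}(u-V^*)=O(\Delta)$.

**The policy.** Let $u,w$ be the inputs of the final inner step, and $w',\pi$ its outputs. Each of $u,w,w'$ is within $O(\Delta)$ of $V^*$ in span. Choose a constant $k$ with $\|w'-u-k\|=O(\Delta)$.

By (14), both $x=\mathsf S(u,\psi(w))$ and $x^\pi=\mathsf S^\pi(u,\psi(w))$ are within $2\Delta$ of $w'$. Equations (3) and (11) then give

$$\|Tx-x-k/\eta\|=O(\Delta/B),\qquad\|T^\pi x^\pi-x^\pi-k/\eta\|=O(\Delta/B).$$

Both operators are $\gamma$-contractions and turn an added constant $t$ into $\gamma t$. So $V^*$ and $V^\pi$ are both within $O(H\Delta/B)$ of $w'+Hk/\eta$. The gap is $O(H\Delta/B)=O(\Lambda\,\mathcal E(n,M))$. ∎

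### B.4 Proof of Theorem 4

We build a random walk in which each decision depends on the spread of the transition law inside one small cell. Different states need different cells, and the remaining cells mask the answers.

**The instance.** Fix large constants $C_0,C_1,C_2$, in that order. Let $K=\lceil C_0M\log2M\rceil$, and let $\nu_K,\nu'_K$ be the scales in (4) with $K$ in place of $M$. Set

$$\mu=\tfrac1{12}\max\{\nu_K,\ \min\{R,1/(BK)\}\},\qquad L=\big\lceil C_1\sqrt{1+BK\mu}\,\big\rceil,\qquad W=\frac B{100L}.$$

Then $\mu\le R/12$ and $K\mu\le1/12$. The states, and a function $U$ on them, are as follows:

- A state $o$, with $U=-(L+1)W$.
- *Sites* $(x,j)$, for integers $|x|\le L$ and $1\le j\le K$, with $U=xW$.
- *Atoms* $(x,k,i)$, for $|x|<L$, $1\le k\le K$ and $i\in\{-1,0,1\}$, with $U=(x+y_{ki})W$, where $y_{ki}=\frac12+\frac{4k+i}{8K+8}$.

The three atoms with the same $(x,k)$ form a *cell*. To "move to $x$" means to go to a uniformly random site $(x,j)$.

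The actions are $+$ and $-$, and they differ only at interior sites. State $o$ moves to $0$ with probability $\lambda_0=\min\{1,2/B\}$ and otherwise stays. Sites with $|x|=L$ are absorbing. Atom $(x,k,i)$ moves to $x+1$ with probability $y_{ki}$ and otherwise moves to $x$.

Each interior site $(x,j)$ has its own hidden vector $\theta\in[-\frac18,\frac18]^K$. Put $\mu_k=\mu$ for $k\le j$ and $\mu_k=\mu/K$ for $k>j$. Under action $\pm$, the site

- goes to atom $(x,k,i)$ with probability $\mu_k(1\pm(3i^2-2)\theta_k)$;
- moves to $x+1$ with probability $R-\frac32\mu-3\sum_{k>j}\mu_k\ge0$;
- moves to $x-1$ with the probability that makes $PU=U$;
- otherwise moves to $x$.

The vector $\theta$ changes neither the mass nor the mean of any cell. The first two items total at most $3K\mu+R\le1/2$, and the third is no larger. So these are valid laws. The source kernel has $\theta=0$, and all density ratios lie in $[3/4,5/4]$.

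**The optimal value.** At site $(x,j)$ we take $\theta_j=\xi\theta_0$, with a hidden sign $\xi$ and a known $\theta_0>0$. The mass $R$ with the highest $U$ consists of the move to $x+1$, the cells $k>j$, atom $(x,j,1)$, and half of atom $(x,j,0)$. Hence, under action $\pm$,

$$\psi(U)=\text{const}\pm\frac{\mu\xi\theta_0W}{8K+8},$$

where the constant does not depend on $\theta$.

Let $V=H/2+U$, and give both actions the reward $r(s)=V(s)-\gamma\max_a\sigma_{P^{s,a}}(V)$. This reward does not depend on the hidden variables. It equals

$$\tfrac12+(1-\gamma)U-\gamma(PU-U)+\gamma\min_a\psi(U),$$

which lies in $[0,1]$ because $\|U\|\le0.02B$ and $0\le PU-U\le0.04$. Thus $V^*=V$ for every target. At an interior site, action $-\xi$ is optimal, and the other action loses

$$g_0=\frac{\gamma\mu\theta_0W}{4K+4}.$$

**Wrong actions accumulate.** Let $e(s)$ be the probability that $\pi$ takes the wrong action at an interior site $s$, and zero at other states. Write the worst-case laws for $V$ as $\tilde q+R\delta_o$, removing mass proportionally among ties. Let $\tilde Q$ be the matrix of the $\tilde q$ under $\pi$. These laws are available to the adversary, so $D=V-V^\pi$ satisfies

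$$D\ge g_0e+\gamma\tilde QD+\gamma R\,D(o).$$

Since $(I-\gamma\tilde Q)^{-1}\mathbf 1=B$ and $1-\gamma RB=B/H$,

$$D(o)\ge\frac HB\,g_0\,\big[(I-\gamma\tilde Q)^{-1}e\big](o).\tag{15}$$

Obtain $Q_0\le\tilde Q$ by deleting the rest of cell $j$ from the row of each interior site $(x,j)$. Each row of $Q_0$ has mass at least $1-1.2R$. An atom now moves up with probability $y_{ki}-R$, which is affine in $i$. Therefore the weights $\omega(x,j)=(I-\gamma Q_0)^{-1}(o,(x,j))$ do not depend on $j$, $\pi$ or the hidden vectors.

We claim that the interior weights sum to at least $cB$. The discounted weight of the first move from $o$ to position $0$ is $\gamma(\lambda_0-R)/(1-\gamma+\gamma\lambda_0)\ge1/8$. From there, the killed chain survives $t_0=\lceil B\rceil$ steps with probability at least $e^{-2Rt_0}\ge e^{-4}$.

Under the unkilled kernel $P^\pi$, the positions of successive sites form a martingale with increment variance at most $2(3K\mu+R)$. By the maximal inequality, it reaches $\pm L$ within $t_0$ steps with probability at most $12/C_1^2\le e^{-4}/2$. So the killed chain survives and stays in the interior with probability at least $e^{-4}/2$. It spends at least half of this time at sites, and $\gamma^{t_0}\ge1/16$. This proves the claim.

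Let $\bar e\in[0,1]$ be the $\omega$-weighted average of $e$ over interior sites. Then (15) gives

$$\|V^*-V^\pi\|\ge cHg_0\,\bar e.\tag{16}$$

**The prior.** Set

$$b=\min\{\mu,\ d/K,\ \sqrt{\mu/n}\},\qquad\tau=\frac b{C_2\Lambda_0\mu},\qquad\theta_0=\frac\tau{20}.$$

Independently at each interior site $(x,j)$, draw a uniform sign $\xi$ and independent $\theta_k\sim N(0,\tau^2)$ for $k\ne j$. With probability at least $0.99$, all coordinates satisfy $|\theta_k|\le b/(8\mu)\le1/8$. The kernel is then valid, and its distance from the source is at most $Kb/4\le d$.

**Replacing samples by Gaussian observations.** At each interior site, give the learner independent observations $X_k\sim N(\theta_k,\tau^2)$ for all $k$. We show that they suffice to simulate the samples.

The cell or site in which a sample lands has a law independent of $\theta$. Since $\mu^2/b^2\ge\max\{1,n\mu\}$, with probability at least $0.99$ no site has more than $n_0=\lceil C\Lambda_0\mu^2/b^2\rceil$ samples in any cell.

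By sufficiency of the Gaussian sample mean, $X_k$ can be expanded into $n_0$ independent $N(\theta_k,n_0\tau^2)$ variables. Clip each to $[-\frac12,\frac12]$, and use it in place of $\theta_k$ to draw one atom of the cell. The atom probabilities are affine in $\theta_k$. Since $n_0\tau^2\le C/(C_2^2\Lambda_0)$, clipping changes each sample's law by at most $e^{-cC_2^2\Lambda_0}$. For large $C_2$, these changes total at most $0.01$.

We may thus run the learner on simulated samples and exact answers, extending it arbitrarily when the kernel is invalid. Except with probability $0.03$, the kernel is admissible and this run can be coupled to equal the real one.

**Few sites are exposed.** Fix $x$. For a feature $\phi$, let

$$z_k(\phi)=\phi(x,k,1)-2\phi(x,k,0)+\phi(x,k,-1).$$

At site $(x,j)$, the answers for both actions reveal only $\sum_k\mu_k\theta_kz_k(\phi)$. Call the site *exposed* if some $\phi$ in the span of the requested features satisfies

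$$z_j(\phi)^2>\sum_{k<j}z_k(\phi)^2+K^{-2}\sum_{k>j}z_k(\phi)^2.\tag{17}$$

Let $\mathbf z_k\in\mathbb R^M$ list the values of $z_k$ on the requested features. On the span of these vectors, define the positive definite forms

$$A_j=K^{-2}\sum_{k\le K}\mathbf z_k\mathbf z_k^\top+\sum_{k\le j}\mathbf z_k\mathbf z_k^\top,\qquad0\le j\le K.$$

If (17) holds for the combination with coefficients $\mathbf a$, then $\mathbf a^\top A_{j-1}\mathbf a\le3\langle\mathbf a,\mathbf z_j\rangle^2$. So $\mathbf z_j^\top A_{j-1}^{-1}\mathbf z_j\ge1/3$, and $\det A_j\ge\frac43\det A_{j-1}$. Since $A_K=(1+K^2)A_0$, the number of exposed sites at position $x$ is at most

$$\frac{M\log(1+K^2)}{\log(4/3)}\le\frac K{10}.\tag{18}$$

This holds in every run, however the features are chosen.

**Unexposed signs stay hidden.** Fix $(x,j)$. Condition on the variables of all other sites and on the randomness of the learner and the simulation. Stop the learner just before the first request that would expose this site.

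Given the observations $X_k$, the coordinates $\theta_k$ with $k\ne j$ are independent Gaussians with known means and variance $\tau^2/2$. They are also independent of $\xi$. Associate with $\phi$ the vector $\tilde z(\phi)=(\mu_kz_k(\phi)/\mu)_{k\ne j}$. Its squared norm is the right side of (17).

By Gram–Schmidt, we may assume that the successive vectors $\tilde z(\phi_t)$ are orthonormal. A request whose vector reduces to zero also has $z_j=0$, because the site is unexposed, and can be discarded. After centering and dividing by $\mu$, the answers are

$$\xi\theta_0z_j(\phi_t)+\frac\tau{\sqrt2}Z_t,$$

where each $Z_t$ is standard normal given $\xi$ and the past. Failure of (17) for $\phi=\sum_tz_j(\phi_t)\phi_t$ gives $\sum_tz_j(\phi_t)^2\le1$.

By the chain rule, the Kullback–Leibler divergence between the stopped transcripts for $\xi=\pm1$ is at most $2\theta_0^2/\tau^2$ from $X_j$, plus $4\theta_0^2/\tau^2$ from the answers. The total is $0.015$. By Pinsker's inequality, the probability that the site stays unexposed and the output policy picks the right action is at most $0.55$. Therefore

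$$\mathbb E\,e(x,j)\ge0.45-\Pr[(x,j)\text{ is exposed}].$$

The weights do not depend on $j$, so (18) gives $\mathbb E\bar e\ge0.35$. Hence $\Pr[\bar e\ge1/20]>0.31$. After subtracting $0.03$ and averaging over the prior, some admissible target has $\bar e\ge1/20$ with probability at least $1/4$.

**The rate.** By (16), the gap on this event is at least

$$\frac{cH}{\Lambda_0}\cdot\frac{Bb}{K\sqrt{1+BK\mu}}.$$

If $\nu_K\ge1/(BK)$, then $b=\mu=\nu_K/12$. The second factor is then at least $c\sqrt{B\nu_K/K^3}$.

Otherwise $\mu=\frac1{12}\min\{R,1/(BK)\}$, and the second factor is at least

$$\frac cK\min\Big\{B\nu_K',\ \frac1K,\ \sqrt{\frac B{Kn}}\Big\}\ge\frac cK\min\Big\{B\nu'_K,\ \sqrt{\frac{B\nu_K}K}\Big\}.$$

In both cases the gap is at least $c\,\mathcal E(n,K)/\Lambda_0$. Finally, $\mathcal E(n,K)\ge(M/K)^2\mathcal E(n,M)$, and there are $O(LK)=O(\sqrt B\,M\log2M)$ states. ∎

### B.5 Proof of Corollary 5

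In part a), $B\asymp1/R$ and $\nu\asymp1/(n+M/d)$. Also $RBM\ge1/2$ and $dB\ge1/2$, so the first term in (4) is the minimum up to a constant.

In part b), $\mathcal E(0,M)=H\sqrt B/M^2$ for $M\ge1/R$. This equals $\varepsilon$ at $M=(H\sqrt B/\varepsilon)^{1/2}\ge1/R\ge B$. Since $M\mathcal E(0,M)$ is nonincreasing, logarithmic factors in the gap change the required $M$ only by logarithmic factors.

Both parts now follow from Theorems 3 and 4. ∎

### B.6 Proof of Corollary 6

Let $v\in[0,H]^{\mathcal S}$ and $v_\alpha(s)=\min_{s'}\{v(s')+\alpha\rho(s,s')\}$. By linear programming duality, the worst-case expectation is $\max_{0\le\alpha\le H/R}\{pv_\alpha-R\alpha\}$.

The function $\alpha\mapsto v_\alpha(s)$ is concave and piecewise linear, with slopes in $[0,1]$. On $[0,H/R]$ it therefore equals $\min v+\mathbb E\min\{y_s,\alpha\}$, where $y_s\in[0,H/R]$ is a finitely supported random variable whose tail probability is that slope. Let $y=y_{s'}$ with $s'\sim p$. The worst-case expectation becomes

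$$\min v+\mathbb Ey-\min_{\alpha\ge0}\{R\alpha+\mathbb E(y-\alpha)_+\}.$$

A moment $\mathbb Ef(y)$ is the moment of the shared feature $s'\mapsto\mathbb Ef(y_{s'})$. Samples of $y$ can be generated from samples of $s'$, and the source and target laws of $y$ are within distance $d$. So Lemma 1(i) applies to these laws with $Y=2H/R$. It gives all backups to accuracy $\varepsilon'=C\Lambda(H/R)\sqrt{\nu/M^3}$.

Run $O(H\Lambda)$ steps of robust value iteration with these backups, clipping to $[0,H]$. The final value has error $O(H\varepsilon')$. The policy that is greedy for one further approximate backup has gap $O(H^2\varepsilon')$. The claim follows from $\nu\le2/(n+M/d)$. ∎

## C Algorithms

**Algorithm 1** Moment-Assisted Robust Policy Estimation

```
u ← 0
repeat O(Λ) times
    w ← 0
    repeat O(Λ) times
        g ← estimate of ψ(w) by Lemma 1, clipped to [0, R·sp(w)]
        (w, π) ← solution of equation (11) by Lemma 2, to accuracy ε₀
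    end
    u ← min{w − min w, B}
end
return π
```

Section B.3 specifies $\varepsilon_0$ and the variant of each lemma to use.
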